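\documentclass[12pt,a4paper,reqno]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{A short proof of ReCU network approximation in Sobolev time-space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Abdeljawad and Grohs gives approximation rates in Bochner--Sobolev
norms for networks of bounded depth with the Rectified Cubic Unit (ReCU) as
activation function. We prove it from first-order estimates alone. Averaging in
space, and cutting a curve into arcs of equal length in time, gains a factor
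$1/N$ at the price of one derivative. Repeating this step on the residual gives
the theorem. The proof needs no Bramble--Hilbert lemma, partition of unity or
extension operator. It covers all integrability exponents and improves the
error from $\sqrt\epsilon$ to $\epsilon$.
\end{abstract}

\section{Introduction}

When a neural network approximates the solution of an evolution equation, the
error is naturally measured in a norm that treats time and space differently.
Abdeljawad and Grohs \cite[Theorem 4.1]{AG} consider a ball of
$W^{m,p}(I,W^{m,p}(\Omega))$, where $I=(0,1)$ and $\Omega=(0,1)^d$. Their theorem
says that one ReCU architecture of bounded depth, with
$O(\epsilon^{-(d+1)/(m-n-k)})$ weights and neurons, approximates every function
in this ball to within $\sqrt\epsilon$ in $W^{k,q}(I,W^{n,p}(\Omega))$. Here
$n,k\in\{0,1\}$, $m\ge n+k+1$ and $1\le p,q\le\infty$. The purpose of this paper
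is to give a short, self-contained proof. Our Theorem~\ref{thm:main} contains
their statement.

The argument in \cite{AG} follows \cite{GKP,Yar}. It extends the function,
approximates it locally by averaged Taylor polynomials, glues these with a
partition of unity, and follows the error through the network with product and
chain rules. The shortest alternative we know of starts from a high-order error
estimate for tensor product splines, which networks with rectified powers
represent exactly. This approach goes back to \cite{Mha}, and it is carried out
for H\"older norms in \cite{BNPS} and for isotropic Sobolev norms in \cite{ZS}.
There the work lies in the spline estimate, which rests on a stable
quasi-interpolant reproducing polynomials and on local polynomial approximation.
Moreover, both approaches take the approximant from a finite-dimensional space
fixed in advance. This cannot cover all pairs $p,q$, see Remark~\ref{rem:knots}.

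We never construct an operator of high order. We only show that a function with
$r+1$ derivatives in time and in space can be approximated to order $1/N$,
together with $r$ derivatives, by a combination of $O(N^{d+1})$ translates of one
function $G$. The residual still has $r$ derivatives, so the same statement
applies to it and gains another factor $1/N$. Since first-order accuracy is all
we ask for, plain averages replace the quasi-interpolant, a dilation replaces
the extension operator, and each error bound comes from the fundamental theorem
of calculus. The only network to be built is the one for $G$.

The ingredients are classical, and our contribution is their combination into a
proof of this theorem. Deducing high-order spline estimates from first-order
ones is a known device in one variable \cite{dB68}, \cite[Section 2]{SMS}. For a
linear operator, repeated correction of the residual is the iterated Boolean
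sum, see \cite[Section 3]{GRS} and the references there. Our spatial operator is
a Kantorovich variant of Schoenberg's spline operator, and \eqref{eq:commute} is
a form of the rule for differentiating a B-spline series \cite{dB01}. Placing
knots at equal increments of the variation is due to Kahane, see
\cite[Section 3.2]{DeV}, and adaptive time grids for vector-valued functions are
studied in \cite{AMS}. Exact multiplication by rectified powers is standard, see
for example \cite{LTY}.

\subsection{Outline}

Section~\ref{sec:sobolev} introduces the function spaces and states two
first-order estimates, whose proofs are in Appendix~\ref{app}.
Section~\ref{sec:networks} realizes sums of translates of $G$ by networks.
Section~\ref{sec:main} combines the two estimates and iterates them to prove
Theorem~\ref{thm:main}.

\subsection{Notations}

We fix $d,m\in\N=\{1,2,\dots\}$ and $1\le p\le\infty$, and put
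\[
I=(0,1),\qquad \Omega=(0,1)^d,\qquad \kappa=3m .
\]
The letter $C$ denotes positive constants that depend only on $d$ and $m$ and
may change from line to line. We write $\N_0=\N\cup\{0\}$, $e_l$ for the $l$-th
unit vector of $\R^d$, $D_l=\partial/\partial x_l$, and
$D^\alpha=D_1^{\alpha_1}\cdots D_d^{\alpha_d}$. The $j$-th time derivative of $u$
is $u^{(j)}$. For $j\in\N_0$, the truncated power $y_+^j$ equals $y^j$ if
$y\ge0$ and $0$ otherwise. The ReCU is $\rho_3(y)=y_+^3$. A moving average raises
the degree of a truncated power by one:
\begin{equation}\label{eq:raise}
\frac1h\int_0^h (y+s)_+^j\,ds=\frac{(y+h)_+^{j+1}-y_+^{j+1}}{(j+1)h},
\qquad h>0 .
\end{equation}

\section{Sobolev time-space and first-order estimates}\label{sec:sobolev}

The norm of $f\in W^{n,p}(\Omega)$ is the $\ell^p$ norm of the numbers
$\|D^\alpha f\|_{L^p(\Omega)}$, $|\alpha|\le n$.

\begin{definition}[Sobolev time-space]
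Let $X$ be a Banach space, $k,n\in\N_0$ and $1\le q\le\infty$. The space
$W^{k,q}(I,X)$ consists of those $u$ whose weak derivatives
$u^{(0)},\dots,u^{(k)}$ lie in the Bochner space $L^q(I,X)$. As in \cite{AG}, we
write
\[
W^{n,p}_{k,q}=W^{k,q}(I,W^{n,p}(\Omega)),\qquad
\|u\|_{W^{n,p}_{k,q}}=\sum_{j=0}^k\|u^{(j)}\|_{L^q(I,W^{n,p}(\Omega))}.
\]
\end{definition}

This norm is nondecreasing in $n$ and $k$, and also in $q$ because $I$ has
length one. Bounded linear maps between Banach spaces commute with time
derivatives. Every $w\in W^{1,1}(I,X)$ has a continuous representative on
$[0,1]$, which satisfies $w(t)-w(s)=\int_s^tw'$, see \cite[Section 5.9.2]{Eva}.
Taking norms and integrating over $s$ gives
\begin{equation}\label{eq:sup}
\|w\|_{L^\infty(I,X)}\le\|w\|_{L^1(I,X)}+\|w'\|_{L^1(I,X)} .
\end{equation}

The first estimate concerns the space variables and uses a uniform grid.

\begin{lemma}[Space]\label{lem:space}
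Let $r\in\{0,\dots,m-1\}$ and $N\in\N$. Let $V_N$ be the span of the
$(N+\kappa)^d$ functions
\[
\Omega\ni x\mapsto\prod_{l=1}^d\Big(x_l-\frac{\mu_l}{N}\Big)_+^\kappa,
\qquad \mu\in\{-\kappa,\dots,N-1\}^d .
\]
There is a linear map $S:W^{r+1,p}(\Omega)\to V_N$ such that, for all $f$,
\[
\|f-Sf\|_{W^{r,p}(\Omega)}\le \frac CN\,\|f\|_{W^{r+1,p}(\Omega)} .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:space}.
\end{proof}

The second concerns the time variable. Its knots depend on the function.

\begin{lemma}[Time]\label{lem:time}
Let $r\in\{0,\dots,m-1\}$ and $N\in\N$, let $X$ be a Banach space, and let
$w\in W^{r+1,1}(I,X)$. There is a sum $v$ of at most $(\kappa+1)(N+1)$ terms
$(t-a)_+^\kappa\,\xi$, with $a\in\R$ and $\xi\in X$, such that
\[
\|w^{(j)}-v^{(j)}\|_{L^\infty(I,X)}\le\frac1N\,\|w^{(r+1)}\|_{L^1(I,X)},
\qquad j=0,\dots,r .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:time}.
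\end{proof}

\section{Neural networks and truncated powers}\label{sec:networks}

\begin{definition}
A \emph{neural network} with $L$ layers is a sequence
$\Phi=((A_1,b_1),\dots,(A_L,b_L))$ with $A_\ell\in\R^{N_\ell\times N_{\ell-1}}$ and
$b_\ell\in\R^{N_\ell}$. Its \emph{realization} $R_{\rho_3}(\Phi)$ applies the maps
$y\mapsto A_\ell y+b_\ell$ in order, with $\rho_3$ acting on each component after
every map except the last.

An \emph{architecture} $\mathcal A$ is a network with entries in $\{0,1\}$. It
has $L(\mathcal A)=L$ layers, $N(\mathcal A)=N_0+\dots+N_L$ neurons and
$M(\mathcal A)$ weights, where $M(\mathcal A)$ counts its nonzero entries. A
network \emph{has architecture} $\mathcal A$ if it has the same dimensions and
its entries vanish wherever those of $\mathcal A$ do.
\end{definition}

The architectures of \cite{AG} may also connect layers that are not adjacent. We
set all such connections to zero.

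For $z=(z_0,\dots,z_d)=(t,x)$ and $K\in\N$, let
\[
G(z)=\prod_{l=0}^d(z_l)_+^\kappa=\prod_{l=0}^d\rho_3(z_l)^m,\qquad
\Sigma_K=\Big\{\sum_{i=1}^Kc_i\,G(\cdot-a_i):\ c_i\in\R,\ a_i\in\R^{d+1}\Big\}.
\]
Since $y_+^\kappa$ is $m$ times continuously differentiable, the elements of
$\Sigma_K$, restricted to $I\times\Omega$, belong to $W^{m,p}_{m,\infty}$.

\begin{lemma}\label{lem:net}
For every $K\in\N$ there is an architecture $\mathcal A$ with
$L(\mathcal A)\le C$ and $M(\mathcal A),N(\mathcal A)\le CK$ such that every
element of $\Sigma_K$ is the realization of a network with architecture
$\mathcal A$.
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2(m(d+1))\rceil$. For $a\in\R^{d+1}$, the function $G(z-a)$ is
the product of $2^J$ first-layer neurons: take $m$ copies of each
$\rho_3((z-a)_l)$ and fill up with constants $\rho_3(1)=1$. For all real
$\xi,\eta,y$ we have
\[
24\,\xi\eta=(\xi+\eta+1)^3-(\xi+\eta-1)^3-(\xi-\eta+1)^3+(\xi-\eta-1)^3
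\]
and $y^3=\rho_3(y)-\rho_3(-y)$. So if $\xi$ and $\eta$ are linear combinations of
the neurons of one layer, then $\xi\eta$ is a linear combination of eight
neurons in the next. Multiplying in pairs, we obtain $G(z-a)$ as a linear
combination of the last neurons of a block with $J+1$ layers and width at most
$2^{J+2}$. The dimensions of the block do not depend on $a$.

Let $\mathcal A$ consist of $K$ such blocks side by side, with a common input
and one output neuron. It allows all biases and all connections between adjacent
layers, except connections between different blocks. It has $J+2$ layers and at
most $CK$ weights and neurons. The coefficients $c_i$ are absorbed in the output
weights.
\end{proof}

\section{Approximation by ReCU networks in Sobolev time-space}\label{sec:main}

Together, the two estimates of Section~\ref{sec:sobolev} trade one derivative
for a factor $1/N$. Put $K_N=(\kappa+1)(N+1)(N+\kappa)^d$, so that
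$K_N\le CN^{d+1}$.

\begin{lemma}\label{lem:step}
There is $C_0=C_0(d,m)>0$ such that for all $r\in\{0,\dots,m-1\}$, $N\in\N$ and
$u\in W^{r+1,p}_{r+1,1}$, some $v\in\Sigma_{K_N}$ satisfies
\[
\|u-v\|_{W^{r,p}_{r,\infty}}\le\frac{C_0}{N}\,\|u\|_{W^{r+1,p}_{r+1,1}} .
\]
\end{lemma}

\begin{proof}
Write $\|u\|$ for the norm on the right. Take $S$ from Lemma~\ref{lem:space},
and let $X$ be $V_N$ with the norm of $W^{r,p}(\Omega)$. By that lemma and the
triangle inequality, $S:W^{r+1,p}(\Omega)\to X$ has norm at most $C$. Hence
$w(t):=S(u(t))$ lies in $W^{r+1,1}(I,X)$, with $w^{(j)}=Su^{(j)}$ and
$\|w^{(r+1)}\|_{L^1(I,X)}\le C\|u\|$. For $j\le r$, Lemma~\ref{lem:space} and
\eqref{eq:sup} give
\[
\|u^{(j)}-w^{(j)}\|_{L^\infty(I,W^{r,p}(\Omega))}
\le\frac CN\,\|u^{(j)}\|_{L^\infty(I,W^{r+1,p}(\Omega))}\le\frac CN\,\|u\| .
\]
Lemma~\ref{lem:time} provides $v$ with
$\|w^{(j)}-v^{(j)}\|_{L^\infty(I,X)}\le C\|u\|/N$ for $j\le r$. Adding these
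bounds proves the estimate. Each term $(t-a)_+^\kappa\,\xi$ of $v$ has
$\xi\in V_N$, so it is a combination of $(N+\kappa)^d$ translates of $G$. Thus
$v\in\Sigma_{K_N}$.
\end{proof}

The main result follows by applying this lemma to its own residual.

\begin{theorem}\label{thm:main}
Let $d,m\in\N$, $1\le p,q\le\infty$ and $B>0$, and let $n,k\in\N_0$ satisfy
$\nu:=\max\{n,k\}<m$. There is $c=c(d,m,B)>0$ such that for every
$\epsilon\in(0,1/2)$ one can find an architecture $\mathcal A_\epsilon$, with
input dimension $d+1$ and output dimension $1$, for which the following hold.
\begin{enumerate}[(i)]
\item $L(\mathcal A_\epsilon)\le c$.
\item $M(\mathcal A_\epsilon)\le c\,\epsilon^{-\frac{d+1}{m-\nu}}$ and
$N(\mathcal A_\epsilon)\le c\,\epsilon^{-\frac{d+1}{m-\nu}}$.
\item For every $u\in W^{m,p}_{m,p}$ with $\|u\|_{W^{m,p}_{m,p}}\le B$, some
network $\Phi^u_\epsilon$ with architecture $\mathcal A_\epsilon$ satisfies
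\[
\|u-R_{\rho_3}(\Phi^u_\epsilon)\|_{W^{n,p}_{k,q}}\le\epsilon .
\]
\end{enumerate}
\end{theorem}

If $n,k\in\{0,1\}$ and $m\ge n+k+1$, then $m-\nu\ge m-n-k\ge1$. Since also
$\epsilon\le\sqrt\epsilon$, this contains \cite[Theorem 4.1]{AG}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $N=\lceil C_0(B/\epsilon)^{1/(m-\nu)}\rceil$, and let $\mathcal A_\epsilon$ be
the architecture of Lemma~\ref{lem:net} for $K=(m-\nu)K_N\le CN^{d+1}$. As
$N\le(1+C_0\max\{1,B\})\,\epsilon^{-1/(m-\nu)}$, it satisfies (i) and (ii).

Given $u$, put $u_m=u$, so that $\|u_m\|_{W^{m,p}_{m,1}}\le B$. For
$r=m-1,\dots,\nu$ in turn, Lemma~\ref{lem:step} gives $v_r\in\Sigma_{K_N}$ such
that $u_r:=u_{r+1}-v_r$ satisfies
\[
\|u_r\|_{W^{r,p}_{r,1}}\le\|u_r\|_{W^{r,p}_{r,\infty}}
\le\frac{C_0}{N}\,\|u_{r+1}\|_{W^{r+1,p}_{r+1,1}} .
\]
The sum $v=v_\nu+\dots+v_{m-1}$ lies in $\Sigma_K$, so it is the realization of
a network $\Phi^u_\epsilon$ with architecture $\mathcal A_\epsilon$. Finally,
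$u-v=u_\nu$, and therefore
\[
\|u-v\|_{W^{n,p}_{k,q}}\le\|u_\nu\|_{W^{\nu,p}_{\nu,\infty}}
\le\Big(\frac{C_0}{N}\Big)^{m-\nu}B\le\epsilon .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:knots}
The time knots have to depend on $u$. Take $m=p=1$, $q=\infty$ and $n=k=0$. The
functions $(t,x)\mapsto\min\{2^jt,1\}$, $j\in\N$, have norm at most $2$ in
$W^{1,1}_{1,1}$. In $L^\infty(I,L^1(\Omega))$ they are bounded and at mutual
distance at least $1/2$. No finite-dimensional space approximates all of them to
within $1/8$, since the approximants would form a bounded sequence without a
convergent subsequence. In particular, the intermediate estimate
\cite[Lemma 4.2]{AG} fails for these exponents, although the theorem is true.
Moving the knots changes only first-layer biases, so the architecture remains
independent of $u$.
\end{remark}

\appendix

\section{Proofs of the estimates in Section~\ref{sec:sobolev}}\label{app}

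\subsection{Proof of Lemma~\ref{lem:space}}\label{app:space}

Put $h=1/N$. We stretch $f$ slightly, replace it by its means on the cells of a
grid of width $h$, and smooth the result by moving averages.

\medskip\noindent
\textbf{Step 1 (Stretching).}
Let $\lambda=1/(1+\kappa h)$, and define $g(x)=f(\lambda x)$ on
$Q=(0,1+\kappa h)^d$. For almost every $x\in\Omega$,
\[
f(x)-g(x)=\int_\lambda^1x\cdot(\nabla f)(sx)\,ds .
\]
This is clear for smooth $f$ and follows in general by density in
$W^{1,1}(\Omega)$. Since $1\ge s\ge\lambda\ge1/(1+\kappa)$, a change of variables
shows that $\|g\|_{W^{r+1,p}(Q)}$ and the $W^{r,p}(\Omega)$ norm of the integrand
are both at most $C\|f\|_{W^{r+1,p}(\Omega)}$. As $1-\lambda\le\kappa h$,
Minkowski's inequality gives
\begin{equation}\label{eq:stretch}
\|f-g\|_{W^{r,p}(\Omega)}\le Ch\,\|f\|_{W^{r+1,p}(\Omega)} .
\end{equation}

\medskip\noindent
\textbf{Step 2 (Definition of $S$).}
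For an integrable function $\varphi$ on a box $\prod_l(0,n_lh)$ with $n_l\in\N$,
set
\[
E_l\varphi(x)=\frac1h\int_0^h\varphi(x+se_l)\,ds,\qquad
\Delta_l\varphi(x)=\frac{\varphi(x+he_l)-\varphi(x)}{h}.
\]
Both functions live on the box shortened by $h$ in direction $l$. Let
$P_l\varphi(x)$ be the mean of $\varphi$ in the $l$-th variable over the interval
$[jh,(j+1)h)$, $j\in\N_0$, that contains $x_l$. This function lives on the
original box. Write $P=P_1\cdots P_d$, define $E^\alpha$ and $\Delta^\alpha$ in
the same way as $D^\alpha$, and let $\boldsymbol\kappa=(\kappa,\dots,\kappa)$.
Then
\[
Sf:=E^{\boldsymbol\kappa}Pg
\]
is a function on $\Omega$ that depends linearly on $f$.

The function $Pg$ is constant on each grid cell, so it is a linear combination
of products $\prod_l(x_l-\mu_lh)_+^0$ with $\mu\in\N_0^d$. By \eqref{eq:raise},
$Sf$ is a linear combination of products $\prod_l(x_l-\mu_lh)_+^\kappa$ with
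integers $\mu_l\ge-\kappa$. Those with some $\mu_l\ge N$ vanish on $\Omega$.
Hence $Sf\in V_N$.

\medskip\noindent
\textbf{Step 3 (The error).}
Let $\|\cdot\|_p$ be the $L^p$ norm over the box on which a function is defined.
Let $\varphi\in W^{1,p}(Q)$, and let $T$ be $E_l$ or $P_l$. In both cases
$T\varphi(x)$ is the mean of $\varphi$ over a segment of length $h$ that is
parallel to $e_l$ and contains $x$. By the fundamental theorem of calculus on
this segment, $|\varphi-T\varphi|\le h\,T|D_l\varphi|$ almost everywhere. By
Jensen's inequality, $T$ does not increase $\|\cdot\|_p$. Consequently, any
product of $J$ such operators satisfies
\begin{equation}\label{eq:telescope}
\|\varphi-T_1\cdots T_J\varphi\|_p
\le\sum_{j=1}^J\|T_1\cdots T_{j-1}(\varphi-T_j\varphi)\|_p
\le Jh\max_l\|D_l\varphi\|_p .
\end{equation}

Now let $|\alpha|\le r$. The fundamental theorem of calculus also gives
$D^\alpha E^\alpha=\Delta^\alpha$ on integrable functions, and
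$\Delta^\alpha g=E^\alpha D^\alpha g$. The operators $E_l$ and $\Delta_l$,
$1\le l\le d$, commute with one another. Each $\Delta_l$ commutes with $P$ as
well, because a shift by $he_l$ preserves the grid. Therefore
\begin{equation}\label{eq:commute}
D^\alpha Sf=\Delta^\alpha E^{\boldsymbol\kappa-\alpha}Pg
=E^{\boldsymbol\kappa-\alpha}P\Delta^\alpha g
=E^{\boldsymbol\kappa-\alpha}PE^\alpha\,(D^\alpha g).
\end{equation}
The right-hand side is a product of $J=d(\kappa+1)$ averages applied to
$D^\alpha g$. By \eqref{eq:telescope} and Step~1,
\[
\|D^\alpha(g-Sf)\|_{L^p(\Omega)}\le Ch\,\|g\|_{W^{r+1,p}(Q)}
\le Ch\,\|f\|_{W^{r+1,p}(\Omega)} .
\]
Summing over $|\alpha|\le r$ and adding \eqref{eq:stretch} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:time}}\label{app:time}

Starting from $(t-1)_+^0$, apply $\kappa-r$ times the moving average in
\eqref{eq:raise} with $h=1/(\kappa-r)$. The result $\sigma$ is a linear
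combination of at most $\kappa+1$ translates of $t_+^{\kappa-r}$. It takes values
in $[0,1]$, vanishes for $t\le0$, and equals $1$ for $t\ge1$.

The curve $\gamma=w^{(r)}$ has length $\ell=\|w^{(r+1)}\|_{L^1(I,X)}$. Choose
$0=t_0<\dots<t_N=1$ with $\int_{t_{i-1}}^{t_i}\|\gamma'(t)\|_X\,dt=\ell/N$ for
every $i$, and set
\[
\tilde\gamma(t)=\gamma(0)+\sum_{i=1}^N
\sigma\Big(\frac{t-t_{i-1}}{t_i-t_{i-1}}\Big)\big(\gamma(t_i)-\gamma(t_{i-1})\big).
\]
For $t\in[t_{i-1},t_i]$, the point $\tilde\gamma(t)$ is a convex combination of
$\gamma(t_{i-1})$ and $\gamma(t_i)$. Both lie within $\ell/N$ of $\gamma(t)$, so
$\|\gamma-\tilde\gamma\|_{L^\infty(I,X)}\le\ell/N$. Define $v$ by
$v^{(r)}=\tilde\gamma$ and $v^{(j)}(0)=w^{(j)}(0)$ for $j<r$. The claimed
estimate holds for $j=r$, and integration from $0$ gives it for
$j=r-1,\dots,0$.

By the form of $\sigma$, the function $v$ is a sum of at most $(\kappa+1)N$ terms
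$(t-a)_+^\kappa\,\xi$ and an $X$-valued polynomial of degree at most $r$. On $I$,
this polynomial is a sum of $\kappa+1$ further such terms. Indeed, the functions
$(t+j)^\kappa$, $j=0,\dots,\kappa$, agree with $(t+j)_+^\kappa$ on $I$, and by
Vandermonde's determinant they form a basis of the polynomials of degree at most
$\kappa$. \qed

\end{document}
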